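\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Square-Root Sparsity Barrier for Convex Penalties\\ with Lipschitz Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a convex Lipschitz loss and bounded regressors, oracle inequalities for the Lasso and the elastic net give an excess risk of order $\eps^2=s\log(p)/n$, provided that the number $s$ of relevant terms is at most a small multiple of $\sqrt{n/\log p}$. We show that this restriction is sharp. We consider i.i.d.\ data, a loss with locally quadratic risk (logistic, quantile, Huber), a bounded sparse target, $n\le p\le n^A$ regressors, and a Gram matrix within $\omega\le1/2$ of the identity in operator norm. For $C\sqrt{n/\log p}\le s\le n^{1-1/A}$, every convex penalty specified independently of the model and the data has worst-case excess risk at least of order $\omega\eps+\eps^{4/3}$. This remains true if the best of polynomially many such penalties is picked with hindsight. For fixed $\omega>0$ the bound is the square root of the usual rate, and uniform consistency fails once $s\ge C\sqrt{n\log p}$. The elastic net attains the bound, whereas the best tuned Lasso has worst-case risk of order $\eps$ even for orthonormal regressors. The rate $\eps^2$ is restored over the whole range by giving the loss quadratic tails, and it holds for probit without modification. Our oracle inequalities allow bounded non-linear targets. Finally, the logistic Lasso on a large cosine dictionary misses the nonparametric mean square rate for H\"older smoothness below $1/2$.
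\end{abstract}

\section{Introduction}
Economists now routinely fit models with more parameters than observations. Records on households and firms supply many covariates, and series expansions and interactions supply many more. Often the object of interest is a choice probability or a conditional quantile, so that the natural loss function is not quadratic. The standard remedy for the dimension is to add a convex penalty to the empirical loss. The best known penalties are the Lasso of \citet{tib96} and the elastic net of \citet{zh05}; see \citet{bvdg11} for a review.

For quadratic loss the theory is well developed. With $s$ relevant terms out of $p$ and a well conditioned design, the Lasso has prediction error of order $s\log(p)/n$ \citep{brt09}. For bounded random regressors this holds until $s$ is within logarithmic factors of $n$ \citep{rz13}.

For Lipschitz losses the same rate has been established over a much shorter range. The oracle inequalities of \citet{vdg08} for the Lasso, and of \citet{ck13} for the elastic net with a non-linear target, use a margin condition that is valid only near the target. With bounded regressors and an unrestricted parameter space, remaining near the target requires
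\begin{equation}\label{sqrt}
s\le c\sqrt{n/\log p}.
\end{equation}
The same condition appears in the analysis of logistic regression by \citet{bach10}. Results that go further assume more. They use sub-gaussian designs \citep{nrwy12}, a bound on a nonlinearity coefficient \citep{bc11}, a Bernstein condition on the function class \citep{acl19}, or well spread designs \citep{dorsi21}. \citet{cd20} need a number of observations quadratic in $s$ to recover a Fourier-sparse function in the presence of outliers.

It has thus been unclear whether (\ref{sqrt}) is a limitation of the proofs, of the $\ell_1$-penalty, or of convex penalization as such. \citet{ck13} also leave open how the elastic net compares with the Lasso for non-quadratic losses, and what its ridge term does to the excess risk. These questions turn out to be closely connected.

Known slow-rate lower bounds for the Lasso \citep{fs11,dhl17} and for coordinate-separable penalties \citep{zwj17} concern quadratic loss and rest on ill conditioned designs. \citet{cm22} find a gap between convex penalties and Bayes-optimal message passing for Gaussian designs in proportional asymptotics. The closest idea to ours is that of \citet{bellec18}, who shows that a convex penalty strong enough to suppress noise must bias large signals. We are not aware of a published lower bound showing that every convex penalty loses a power of $n$ in a well conditioned logit or quantile model.

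Write $\eps^2=s\log(p)/n$. Our results, all for i.i.d.\ data, bounded regressors and bounded targets, are as follows.
\begin{enumerate}
\item Take a convex Lipschitz loss with locally quadratic risk. Let $n\le p\le n^A$ and $s\le n^{1-1/A}$, and allow the Gram matrix to differ from the identity by $\omega\le1/2$ in operator norm. Once (\ref{sqrt}) fails by a large enough constant factor, every convex penalty fixed in advance has worst-case excess risk at least of order $\omega\eps+\eps^{4/3}$. Choosing among polynomially many penalties does not help.
\item We prove an oracle inequality for the elastic net that allows a non-linear target and does not restrict $s$. It matches the lower bound, so in this setting the elastic net is a rate-optimal convex penalty.
\item In the same setting the Lasso has worst-case risk of order $\eps$ even if $\omega=0$. For orthonormal regressors the two procedures are therefore strictly ranked.
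\item Adding quadratic tails to the loss, outside a known range for the target, restores the rate $\eps^2$ until $s$ is within logarithmic factors of $n$. The probit loss already has such tails, so penalized logit and probit behave differently.
\item The barrier also arises in a standard series problem. With a uniform covariate and between $n\log^2n$ and $n^A$ cosines, the logistic Lasso has worst-case mean square error at least of order $n^{-r}$ over a H\"older ball of order $r<1/2$, however it is tuned.
\end{enumerate}

The lower bounds are worst-case statements and do not conflict with the positive results for sub-gaussian designs. They also do not cover non-convex penalties, or penalties built from the regressors or from a preliminary estimate.

Section \ref{setup} introduces the model. Section \ref{lower} states the main result, and Section \ref{upper} gives the oracle inequalities. Section \ref{examples} treats binary choice and series estimation. All proofs are in the Appendix.

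\section{Setup and notation}\label{setup}
We observe i.i.d.\ copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, with $X\in\mathcal X$. A dictionary $\psi=(\psi_1,\dots,\psi_p)'$ on $\mathcal X$ defines the functions $f_\beta=\beta'\psi$ and the Gram matrix $\Sigma=E\psi(X)\psi(X)'$. For functions, $\|\cdot\|$ is the $L_2(P)$-norm and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms, and $\|\cdot\|_\op$ is the operator norm of a matrix. Empirical and population means are written $P_n$ and $P$.

The loss of $f$ is $\gamma_f(x,y)=\gamma(y,f(x))$, the target $f^0$ minimizes the risk, and
\[
\Xi(f)=P(\gamma_f-\gamma_{f^0})
\]
is the excess risk. We write $\dot\gamma$ for the right derivative of $\gamma$ in its second argument, and $h(t)=\min(t^2,|t|)$.

\medskip\noindent\textbf{Assumption 0.} \emph{For every $y$, the function $\gamma(y,\cdot)$ is convex and $1$-Lipschitz.}

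\medskip\noindent\textbf{Assumption 1.} \emph{There are laws $Q_\theta$, $|\theta|\le1$, for the response and constants $c_1,c_2>0$ such that
\[
c_1h(a-\theta)\le E_{Q_\theta}[\gamma(Y,a)-\gamma(Y,\theta)]\le c_2(a-\theta)^2\qquad\text{for all }a\in\mathbb R .
\]
Moreover, $\sigma^2=E_{Q_0}\dot\gamma(Y,0)^2>0$.}

\medskip By convexity the lower bound need only be checked for $|a-\theta|\le1$. It is therefore the usual local quadratic margin condition.

\subsection*{Logistic loss}
Let $\gamma(y,a)=-ya+\log(1+e^a)$, and let $Q_\theta$ be the Bernoulli law with mean $\pi(\theta)=e^\theta/(1+e^\theta)$. The second derivative of the loss is at most $1/4$ and is bounded away from zero on $[-2,2]$. Both assumptions hold.

\subsection*{Quantile and Huber loss}
Let $Q_\theta$ be the law of $\theta$ plus an error whose density is bounded, and is bounded away from zero on $[-1,1]$. Both assumptions hold for the check loss if the relevant quantile of the error is zero. They hold for the Huber loss with unit threshold if the error is symmetric.

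\subsection{Convex penalties}
A \emph{convex penalty} is a proper, lower semicontinuous, convex function $J:\mathbb R^p\to(-\infty,\infty]$. It defines the estimators
\[
\hat\beta\in\argmin_{\beta\in\mathbb R^p}\{P_n\gamma_{f_\beta}+J(\beta)\},\qquad \hat f=f_{\hat\beta}.
\]
We require neither symmetry nor separability. Weighted, sorted, group and fused $\ell_1$-norms are included, as are convex constraints. The elastic net has $J(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$ with $\lambda_1,\lambda_2\ge0$, and the Lasso is the case $\lambda_2=0$.

\subsection{Assumptions on the design and the target}
The lower bound is proved over a class that satisfies the usual requirements on the design in a strong form.

\medskip\noindent\textbf{Definition.} \emph{For $0\le\omega\le1/2$, the class $\mathcal M(s,\omega)$ consists of all choices of $\mathcal X$, the law of $X$, the dictionary and the target such that
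\begin{enumerate}
\item $\max_j\|\psi_j\|_\infty\le8$ and $\|\Sigma-I\|_\op\le\omega$;
\item $f^0=f_{\beta^0}$, where $\beta^0$ has at most $s$ non-zero entries and $\|f^0\|_\infty\le1$;
\item given $X$, the response has law $Q_{f^0(X)}$.
\end{enumerate}}

All squared restricted eigenvalues of $\Sigma$ are then at least $1/2$. In the logit model all choice probabilities lie between $1/4$ and $3/4$. The upper bounds need less, and in particular allow a non-linear target.

\medskip\noindent\textbf{Assumption 2.} \emph{We have $\max_j\|\psi_j\|_\infty\le K$, $\|\Sigma-I\|_\op\le\omega\le1/2$, and $\Xi(f_\beta)\ge c_1Ph(f_\beta-f^0)$ for all $\beta$. The oracle $f^*=f_{\beta^*}$ has at most $s\ge1$ non-zero coefficients, and $\|f^*\|_\infty,\|f^0\|_\infty\le B$ for some $B\ge1$.}

\medskip Under Assumption 1, every model in $\mathcal M(s,\omega)$ satisfies Assumption 2 with $\beta^*=\beta^0$.

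The origin of (\ref{sqrt}) is now easy to see. The margin is quadratic only while $\|f_\beta-f^0\|_\infty$ is bounded. The available bound on this distance is $K\|\beta-\beta^0\|_1$, and the $\ell_1$-error one hopes for is of order $s\sqrt{\log(p)/n}$.

\section{A Lower Bound for Convex Penalties}\label{lower}
We state the lower bound for the truncated mean square error
\[
R(f)=P\min\{(f-f^0)^2,1\}.
\]
Since $\Xi(f)\ge c_1R(f)$, it applies to the excess risk as well.

\begin{thm}\label{main}
Let Assumptions 0 and 1 hold and fix $A>2$. There are constants $c,C>0$, depending only on $A,c_1,c_2,\sigma$, with the following property. Let $n\ge C$, $0\le\omega\le1/2$ and
\begin{equation}\label{range}
n\le p\le n^A,\qquad C\sqrt{n/\log p}\le s\le n^{1-1/A},\qquad \eps=\sqrt{s\log(p)/n}.
\end{equation}
Let $\mathcal J$ consist of all elastic net penalties together with at most $n^A$ further non-random convex penalties.

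a) There is a model in $\mathcal M(s,\omega)$ such that, with probability at least $1-C/n$, every minimizer for every $J\in\mathcal J$ satisfies
\[
R(\hat f)\ge c\,(\omega\eps+\eps^{4/3}).
\]

b) If also $s\ge C\sqrt{n\log p}$, there is a model in $\mathcal M(s,\omega)$ such that, with probability at least $1-C/n$, every minimizer for every $J\in\mathcal J$ satisfies $\|\hat\beta-\beta^0\|_2\ge c\,\omega$.

c) If $\mathcal J$ is replaced by the family of all Lasso penalties, then a) and b) hold with models in $\mathcal M(s,0)$ and with the bounds $R(\hat f)\ge c\,\eps$ and $\|\hat\beta-\beta^0\|_2\ge c$, respectively.
\end{thm}

We make four remarks.

1. The transition is abrupt. Fix $\omega>0$. At $s=c\sqrt{n/\log p}$ the Lasso has excess risk $O((\log(p)/n)^{1/2})$. After $s$ is multiplied by a constant, no convex penalty guarantees a smaller order than $(\log(p)/n)^{1/4}$.

2. The penalties may depend on $n,p,s,\omega$ and the loss. The bounds hold for all of $\mathcal J$ on a single event. They therefore apply to cross-validation, to information criteria, and to an oracle that selects $J\in\mathcal J$ with knowledge of $\beta^0$.

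3. Because $R$ is truncated, the error in a) is not produced by a few extreme fitted values. Clipping $\hat f$ to $[-2,2]$ leaves $R(\hat f)$ unchanged.

4. The mechanism is as follows. A unit vector $v$ with $s$ non-zero entries can give a function $f_v$ whose variance comes almost entirely from an event of probability about $1/s$, on which it has height about $\sqrt s$. Such functions also appear in \citet{cd20}. A unit step along $v$ has a quadratic loss of order one, but this event charges a Lipschitz loss only about $s^{-1/2}$. Part of the signal can thus be deleted cheaply.

A penalty that does not know the support is no larger at many other sparse vectors than at the deleted one. Some of these have correlation $\eps$ with the noise. Their average keeps this correlation, has a small Euclidean norm, and by convexity has no larger penalty. Exchanging the signal for this average pays when $\eps$ exceeds a multiple of $s^{-1/2}$, which is where (\ref{sqrt}) ends. The proof makes this argument work for a penalty with no structure beyond convexity.

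\section{Oracle Inequalities}\label{upper}
Put $\lambda_0=5K\sqrt{2\log(2p)/n}$. The first inequality does not restrict $s$ and does not require the estimator to stay uniformly close to the target.

\begin{thm}\label{enet}
Let Assumptions 0 and 2 hold and let $\lambda_1\ge8\lambda_0$.

a) If $0<\lambda_2\le c_1/(4B)$, then with probability at least $1-1/p$ the elastic net satisfies
\[
\Xi(\hat f)+\lambda_1\|\hat\beta-\beta^*\|_1+\lambda_2\|\hat\beta-\beta^*\|_2^2
\le6\,\Xi(f^*)+\frac{16\lambda_1^2s}{\lambda_2}+32B^2\omega^2\lambda_2+\frac{16B^2\lambda_2^2}{c_1}.
\]

b) If $\lambda_2=0$, then with probability at least $1-1/p$ we have $\Xi(\hat f)\le2\,\Xi(f^*)+6B\lambda_1\sqrt s$.
\end{thm}

Part b) is the familiar slow rate, included for comparison. Part a) shows what the ridge term does: it supplies curvature in the directions in which the loss has almost none. When $\Sigma=I$ its bias is of second order in $\lambda_2$, because $\beta^*=P(f^*\psi)$ with $f^*$ bounded. This identity plays the role of a source condition in regularization theory. For the elastic net from that viewpoint, see \citet{ddr09}.

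The next result changes the loss instead of the penalty. We call $\gamma^+(y,a)$ a \emph{quadratic tail} if it is convex in $a$ with a $2$-Lipschitz derivative, vanishes for $|a|\le B$, and satisfies
\[
E[\gamma^+(Y,a)\mid X]\ge c_1(|a|-B)_+^2 .
\]
We may always take $c_1\le1$, and then $\gamma^+(y,a)=(|a|-B)_+^2$ is an example. It is a soft, in-sample version of the common restriction to uniformly bounded functions, and it keeps the problem convex. Write $\Xi^+(f)=\Xi(f)+P\gamma^+_f$.

\begin{thm}\label{tails}
Let Assumptions 0 and 2 hold, let $n\ge3$, and let $\hat\beta$ be the elastic net for the loss $\gamma+\gamma^+$, where $\gamma^+$ is a quadratic tail. Suppose that $\lambda_1\ge32\lambda_0$ and $\lambda_2\|\beta^*\|_2\le\lambda_1\sqrt s$, and put
\[
\Delta^*=10\,\Xi(f^*)+2048B\lambda_1^2s/c_1 .
\]
There is an absolute constant $c>0$ such that, if $\Delta^*\log^3n\le c$, then with probability at least $1-2/p$,
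\[
\Xi^+(\hat f)+\lambda_1\|\hat\beta-\beta^*\|_1\le\Delta^*\qquad\text{and}\qquad\|\hat f-f^0\|^2\le4B\Delta^*/c_1 .
\]
\end{thm}

\subsection{Linear target}
Define the worst-case risk of an estimator as the supremum over $\mathcal M(s,\omega)$ of the median of $\Xi(\hat f)$. We set $\Xi(\hat f)=\infty$ if no minimizer exists.

\begin{corollary}\label{rates}
Let Assumptions 0 and 1 and (\ref{range}) hold. Uniformly in $0\le\omega\le1/2$, the worst-case risks are as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Estimator & Risk & Attained with $\lambda_1\asymp\lambda_0$ and\\
\midrule
Lasso, best tuning & $\Theta(\eps)$ & $\lambda_2=0$\\
Elastic net, best tuning & $\Theta(\omega\eps+\eps^{4/3})$ & $\lambda_2=\eps/(\omega+\eps^{1/3})$\\
Best convex penalty & $\Theta(\omega\eps+\eps^{4/3})$ & the same elastic net\\
Lasso with a quadratic tail & $O(\eps^2)$ & $\lambda_2=0$\\
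\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Under (\ref{sqrt}), in contrast, the Lasso already has risk $O(\eps^2)$; see Theorem 6.4 of \citet{bvdg11}.

For an orthonormal dictionary the corollary ranks the two procedures. The elastic net has risk of order $(s\log(p)/n)^{2/3}$ and the Lasso of order $(s\log(p)/n)^{1/2}$. Theorem \ref{enet} also gives $\|\hat\beta-\beta^0\|_2=O_p(\eps^{1/3})$ for the elastic net, while the Lasso is not uniformly consistent once $s\ge C\sqrt{n\log p}$. The ridge parameter used here is of order $\eps^{2/3}$. The choice in \citet{ck13} is of the smaller order $\eps$ when $\|\beta^0\|_2$ is of order one.

\section{Econometric Examples}\label{examples}
\subsection{Logit and probit}
Logit and probit are usually treated as interchangeable. However, the logistic loss grows linearly in a badly wrong index, and the probit loss grows quadratically. Let $\Phi$ be the standard normal distribution function. Define $\mathcal M(s,\omega)$ for probit by taking $Q_\theta$ to be Bernoulli with mean $\Phi(\theta)$.

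\begin{corollary}\label{binary}
Fix $0<\omega\le1/2$ and let $n\to\infty$ under (\ref{range}).

a) For any family $\mathcal J$ as in Theorem \ref{main} there are logit models in $\mathcal M(s,\omega)$ in which, with probability tending to one, all the penalized likelihood estimators satisfy $\|\pi(\hat f)-\pi(f^0)\|^2\ge c\,\omega\eps$.

b) Uniformly over the probit models in $\mathcal M(s,\omega)$, the $\ell_1$-penalized likelihood estimator with $\lambda_1$ a suitable multiple of $\sqrt{\log(p)/n}$ satisfies $\|\Phi(\hat f)-\Phi(f^0)\|^2+\|\hat\beta-\beta^0\|_2^2=O_p(\eps^2)$.
\end{corollary}

\subsection{Non-parametric series estimation}
The designs in Theorem \ref{main} are built for the purpose. For the Lasso the barrier is also present in a standard series problem. \citet{ck13} verify their conditions for targets of H\"older order $r>1/2$. This is the range in which the optimal number of series terms is below $\sqrt n$. We show what happens for $r<1/2$.

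Let $X$ be uniform on $[0,1]$. Index the dictionary from zero, with $\psi_0=1$ and $\psi_j(x)=\sqrt2\cos(\pi jx)$ for $1\le j<p$. Let $\mathcal H^r$ be the set of functions with $\|f\|_\infty\le1$ and $|f(x)-f(\tilde x)|\le|x-\tilde x|^r$.

\begin{thm}\label{series}
Consider the logit model. Fix $0<r<1/2$ and $A>1$, and let $n\to\infty$ with $n\log^2n\le p\le n^A$.

a) There are $c>0$ and targets $f^0\in\mathcal H^r$, depending on $n$, such that with probability tending to one every Lasso solution, for every $\lambda_1>0$, satisfies $\|\hat f-f^0\|^2\ge c\,n^{-r}$.

b) With the tail $(|a|-1)_+^2$ added to the loss and $\lambda_1=32\lambda_0$, the Lasso satisfies
\[
\|\hat f-f^0\|^2=O_p\big((\log(n)/n)^{2r/(2r+1)}\big)\qquad\text{uniformly over }\mathcal H^r .
\]
\end{thm}

For $r<1/2$ the first rate is slower than the second by a power of $n$. The exponent $r$ is the one that \citet{bm93} met for minimum contrast estimators over classes that are too large. Here it arises for a penalized estimator under its best tuning.

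\section{Conclusion}
For Lipschitz losses with locally quadratic risk and bounded regressors, the square-root condition on the sparsity is a real limitation of convex penalization. Beyond it, in polynomial dimension and for $s\le n^{1-1/A}$, we have determined the best worst-case rate of a convex penalty fixed in advance. The elastic net attains this rate, and for orthonormal regressors the Lasso does not. The usual fast rate is recovered by changing the tails of the loss.

Several questions remain. We have not located the constant at which the transition occurs. We have not determined the rates for losses whose growth is strictly between linear and quadratic. It would also be useful to know whether two-step procedures such as the adaptive Lasso overcome an inconsistent first step.

\section*{Appendix}
We begin with the models used for Theorem \ref{main}, and then prove two lemmas. Until the end of the proof of that theorem, $c$ and $C$ depend only on $A,c_1,c_2,\sigma$ and may change from line to line. The sample size is large, and (\ref{range}) is in force.

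\subsection*{Construction of the models}
Let $k=\lfloor s/2\rfloor$, $q=\lfloor n/(2k)\rfloor$ and $m=kq$. Then $k\ge n^{1/3}$, $q\ge n^{1/A}/2$ and $m\le n/2$. Write $\beta=(x,z)$ with $x\in\mathbb R^m$ and $z\in\mathbb R^{p-m}$, and regard both spaces as subspaces of $\mathbb R^p$.

Split the first $m$ coordinates into $k$ groups of size $q$. Let $\mathcal U$ be the set of vectors that have exactly one non-zero entry in each group, equal to $\pm k^{-1/2}$. Fix a vector $e\in\mathbb R^{p-m}$ with $k$ entries equal to $k^{-1/2}$ and the others zero. For $u\in\mathcal U$, $\kappa\in(0,1/2]$, $\nu\in\{0,\kappa\}$ and $\eta\in[0,1]$, put
\[
\beta^0=\frac{e+\kappa u}4,\qquad v_1=\frac{e+\nu u}{\sqrt{1+\nu^2}},\qquad v_2=\frac{u-\kappa e}{\sqrt{1+\kappa^2}},\qquad\Pi=I_m-uu'.
\]
Let $W_i\in\mathbb R^m$ and $\zeta_i\in\mathbb R^{p-m}$ have independent entries, uniform on $[-\sqrt{15},\sqrt{15}]$. Each observation is assigned a type independently, according to the following table.
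\begin{center}
\begin{tabular}{lcccccc}
\toprule
Type&1&2&3&4&5&6\\
\midrule
Probability&$1/5$&$1/5$&$1/5$&$1/5$&$1/k$&$1/5-1/k$\\
$X_i$&$\Pi W_i$&$(I-ee')\zeta_i$&$\sqrt5\,v_1$&$\sqrt5\,\eta v_2$&$\sqrt{k(1-\eta^2)}\,v_2$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Take $\mathcal X$ to be the support of $X_i$, and $\psi_j$ to be the $j$th coordinate. All coordinates are bounded by $2\sqrt{15}<8$. The target $f_{\beta^0}$ vanishes except on type 3, where it equals a constant in $[0,1]$ that does not depend on $u$. Also
\[
\Sigma=I-uu'-ee'+v_1v_1'+v_2v_2',\qquad\|\Sigma-I\|_\op=|v_1'v_2|\le\kappa-\nu .
\]
Hence the model belongs to $\mathcal M(s,\kappa-\nu)$.

The Paley--Zygmund inequality gives $E\min\{(W_i'x)^2,1\}\ge c\min\{\|x\|_2^2,1\}$, and likewise for $\zeta_i$. Write $\Delta=\beta-\beta^0$. Types 1 to 4 show that, whenever $R(f_\beta)\le c$ and $\eta>0$,
\begin{equation}\label{ident}
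\|\Pi x\|_2+\|(I-ee')z\|_2+|v_1'\Delta|+\eta|v_2'\Delta|\le C\sqrt{R(f_\beta)},\qquad\|\Delta\|_2\le C\sqrt{R(f_\beta)}/\eta .
\end{equation}
The second bound follows from the first because $\Delta'\Sigma\Delta\ge\|\Delta\|_2^2/2$.

The analysis uses a radius $\rho\in(0,1]$ and an integer $\ell$ with $qn^{-1/4}\le\ell\le q/4$. Define
\[
\eps_\ell=\sqrt{k\log(q/\ell)/n},\qquad d=\ell^{-1/2}+\sqrt{\log(n)/k},\qquad\tau=(\rho+d)^{2/3},\qquad\iota=\sqrt{\log(n)/n}.
\]
Note that $\iota=o(\eps_\ell)$ and $\tau\ge n^{-1/3}$.

Let $I_j$ be the set of observations of type $j$, and let $L_j(\beta)$ be their contribution to $P_n(\gamma_{f_\beta}-\gamma_{f^0})$. There is an event $\mathcal E$ of probability at least $1-C/n$, depending only on the types and the responses, on which
\begin{gather}
\frac1n\sum_{i\in I_1}\dot\gamma(Y_i,0)^2\ge\frac{\sigma^2}{10},\qquad
\frac1n\sum_{i\in I_1}[\dot\gamma(Y_i,\tau)-\dot\gamma(Y_i,-\tau)]\le C\tau,\label{E1}\\
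|L_4(\beta)|+|L_5(\beta)|\le C\kappa(\eta^2\kappa+k^{-1/2}+\iota)\qquad\text{if }\|\Delta\|_2\le2\kappa,\label{E2}\\
|L_3(\beta)|\le C\kappa(\kappa^3+\iota)\qquad\text{if }|v_1'\Delta|\le3\kappa^2.\label{E3}
\end{gather}
To see this, note that Assumption 1 and convexity give $E_{Q_0}[\dot\gamma(Y,\tau)-\dot\gamma(Y,-\tau)]\le8c_2\tau$. So (\ref{E1}) follows from Hoeffding's inequality. The bound on $L_5$ follows from the Lipschitz property and the Chernoff bound $|I_5|\le2n/k$.

Each of $L_3$ and $L_4$ is a convex function $\phi$ of the single number $a=X_i'\Delta$, with $\phi(0)=0$. Hence $\sup_{|a|\le a_0}|\phi(a)|\le\max\{\phi(a_0),\phi(-a_0)\}$. By Assumption 1 and Hoeffding's inequality, this maximum is at most $c_2a_0^2+Ca_0\iota$ with probability at least $1-2/n$. Taking $a_0=5\eta\kappa$ for $L_4$ and $a_0=7\kappa^2$ for $L_3$ gives (\ref{E2}) and (\ref{E3}).

\subsection*{The noise}
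From now on we condition on the types, the responses and the $\zeta_i$, and assume that $\mathcal E$ holds. The joint law of these variables does not depend on $u$, and they are independent of the matrix $W$ with rows $W_i'$, $i\in I_1$. Define
\[
N(x)=\frac1n\sum_{i\in I_1}[\gamma(Y_i,W_i'x)-\gamma(Y_i,0)],\qquad g=-\frac1n\sum_{i\in I_1}\dot\gamma(Y_i,0)W_i,\qquad S=1+\frac{\|W\|_\op^2}n .
\]
Then $L_1(\beta)=N(\Pi x)$, and $N$ does not depend on $u$. Also $|N(x)-N(\tilde x)|\le S\|x-\tilde x\|_2$.

We use two standard facts. First, $ES^2\le C$ and $P(S>C)\le e^{-n}$, since $W$ has independent bounded centered entries and at most $n$ rows and columns. Second, a uniform variable is a Lipschitz function of a Gaussian one. So any $F(W)$ that is $L$-Lipschitz in the Frobenius norm satisfies
\begin{equation}\label{conc}
E\exp\{\lambda(F-EF)\}\le\exp(C\lambda^2L^2),\qquad\lambda\in\mathbb R .
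\end{equation}
Both $N(x)$ and $g'x$ are such functions, with $L=\|x\|_2/\sqrt n$.

Define a random element $U$ of $\mathcal U$ as follows. Independently in each group, pick uniformly one of the $\ell$ coordinates with the largest $|g_j|$, and give it the sign of $g_j$.

\begin{lemma}\label{noise}
a) For $\|\delta\|_2\le\rho$ and all $w\in\mathbb R^m$,
\[
N(\delta+w)-N(\delta)\le-g'w+CS\|w\|_2\Big(\sqrt\tau+\frac{\rho+\|w\|_2}\tau\Big).
\]

b) The vector $U$ is uniform on $\mathcal U$, and $P(U=\tilde u\mid W)\le(2q/\ell)^k/|\mathcal U|$ for every $\tilde u$. Furthermore $\|E[U\mid W]\|_2=\ell^{-1/2}$, and $E[g\mid U]=\bar\eps\,U$ for a number $\bar\eps\ge c\,\eps_\ell$.
\end{lemma}

\begin{proof}
a) Put $a_i=W_i'(\delta+w)$. By convexity, the left hand side is at most
\[
-g'w+\frac1n\sum_{i\in I_1}[\dot\gamma(Y_i,a_i)-\dot\gamma(Y_i,0)]W_i'w .
\]
Since $\dot\gamma$ is monotone and bounded by one,
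\[
[\dot\gamma(Y_i,a_i)-\dot\gamma(Y_i,0)]^2\le2[\dot\gamma(Y_i,\tau)-\dot\gamma(Y_i,-\tau)]+4a_i^2/\tau^2 .
\]
The claim follows from the Cauchy--Schwarz inequality and (\ref{E1}).

b) The $g_j$ are i.i.d., symmetric and continuous, and $|\mathcal U|=(2q)^k$. This gives every claim except the lower bound on $\bar\eps=Eg'U$.

By (\ref{E1}), the standard deviation $\sigma_g$ of $g_j$ is at least $c/\sqrt n$, and the Berry--Esseen error for $g_j/\sigma_g$ is at most $C/\sqrt n$. Define $a$ by $2(1-\Phi(a))=3\ell/q$. Since $n^{-1/4}\le\ell/q\le1/4$, we have $a\ge c\sqrt{\log(q/\ell)}$ and $P(|g_j|\ge a\sigma_g)\ge2\ell/q$. Each group therefore contains at least $\ell$ such coordinates with probability at least $1/2$. Hence $\bar\eps\ge\sqrt k\,a\sigma_g/2\ge c\,\eps_\ell$.
\end{proof}

\subsection*{The exchange argument}
Let $\mathcal B$ be the set of $z$ with $\|z-e/4\|_2\le\kappa$. If $\nu=\kappa$, we require in addition that $|e'z-1/4|\le\kappa^2$. Define
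\[
\mathcal R=\{\beta=(x,z):\ \|\beta-\beta^0\|_2\le\kappa/8,\ \|\Pi x\|_2\le\rho/2,\ z\in\mathcal B\}.
\]
The next lemma shows that no penalized criterion comes close to its minimum in $\mathcal R$. Put $D=3A+3$.

\begin{lemma}\label{exchange}
There is $c_0>0$ with the following property. Suppose that
\begin{equation}\label{cond}
2/n\le\rho/\kappa\le c_0,\qquad d\sqrt\tau+k^{-1/2}+\eta^2\kappa+\nu^3\le c_0\eps_\ell .
\end{equation}
For any family of at most $n^D$ convex penalties there is $u\in\mathcal U$ for which the following holds with unconditional probability at least $1-C/n$. For every $J$ in the family and every $\beta\in\mathcal R$ with $J(\beta)<\infty$, some $\tilde\beta$ with $\|\tilde\beta-\beta^0\|_2\le2\kappa$ satisfies
\[
P_n\gamma_{f_{\tilde\beta}}+J(\tilde\beta)\le P_n\gamma_{f_\beta}+J(\beta)-c_0\kappa\eps_\ell .
\]
\end{lemma}

\begin{proof}
Draw $u$ uniformly from $\mathcal U$, independently of everything else. It suffices to bound the failure probability on average over $u$. The constants $c,C$ below do not depend on $c_0$.

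\textbf{Step 1.} We reduce the problem to the first $m$ coordinates. Fix $J$. The term $L_2$ depends only on $z$ and does not involve $u$. The same is true of $L_3$ when $\nu=0$. Therefore
\[
J_0(x)=\min_{z\in\mathcal B}\{J(x,z)+L_2(z)+1_{\{\nu=0\}}L_3(z)\}
\]
is a lower semicontinuous convex function that depends on neither $u$ nor $W$. By (\ref{E2}), (\ref{E3}) and (\ref{cond}), the omitted terms satisfy
\begin{equation}\label{omit}
|L_4|+|L_5|+1_{\{\nu=\kappa\}}|L_3|\le Cc_0\kappa\eps_\ell\qquad\text{for }\|x\|_2\le\kappa,\ z\in\mathcal B .
\end{equation}
Define
\[
\Lambda(x)=\min_{\|\delta\|_2\le\rho}\{J_0(x+\delta)+N(\delta)\},\qquad\bar\Lambda(x)=E\Lambda(x),\qquad
\Psi=\min_{\|x\|_2\le\kappa}\{J_0(x)+N(x)\},
\]
where the expectation is over $W$. The functions $\Lambda$ and $\bar\Lambda$ are convex. Each of $\Lambda(x)$ and $\Psi$ is either infinite for all $W$, or is Lipschitz in $W$ with constant $\rho/\sqrt n$ and $\kappa/\sqrt n$, respectively.

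Fix $t\in[\kappa/8,\kappa/2]$. Let $\vartheta\in(-\infty,\infty]$ be the smallest value for which
\[
\mathcal A=\{\tilde u\in\mathcal U:\bar\Lambda(t\tilde u)\le\vartheta\}
\]
contains at least a fraction $n^{-D-2}$ of $\mathcal U$. Then
\begin{equation}\label{quant}
P(\bar\Lambda(tu)<\vartheta)\le n^{-D-2}.
\end{equation}
If $\vartheta=\infty$, this says that $\Lambda(tu)=\infty$ with probability at least $1-n^{-D-2}$. In Steps 2 and 3 we assume $\vartheta<\infty$.

\textbf{Step 2.} We show that $E\Psi\le\vartheta-c\kappa\eps_\ell$. The uniform law on $\mathcal U$ is a product over the $k$ groups. The convex distance inequality \citep[Theorem 4.1.1]{tal95} states that
\[
E\exp\{d_T(U,\mathcal A)^2/4\}\le1/P(U\in\mathcal A),\qquad
d_T(U,\mathcal A)^2=\min_\mu\sum_{l=1}^k\mu\{\tilde u:\tilde u\ne U\text{ in group }l\}^2,
\]
where $\mu$ ranges over the probability measures on $\mathcal A$. The mean of the minimizing $\mu$ is within Euclidean distance $2d_T/\sqrt k$ of $U$. So the projection $V$ of $U$ onto the convex hull of $\mathcal A$ satisfies
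\begin{equation}\label{tal}
(E\|U-V\|_2^4)^{1/4}\le C\sqrt{\log(n)/k},\qquad\|V\|_2\le1,\qquad\bar\Lambda(tV)\le\vartheta .
\end{equation}

Although $V$ depends on $W$, it is a function of $U$, whose conditional law has bounded density by Lemma \ref{noise} b). A change of measure, as in \citet{rzou16}, and (\ref{conc}) give
\[
E\exp\{\lambda(\Lambda(tV)-\bar\Lambda(tV))\}\le(2q/\ell)^k\exp(C\lambda^2\rho^2/n).
\]
Applying Jensen's inequality and optimizing over $\lambda>0$, we get $E\Lambda(tV)\le\vartheta+C\rho\eps_\ell$. Now put $w=E[V\mid W]$. Since $\Lambda$ is convex for each $W$,
\begin{equation}\label{avg}
E\Lambda(tw)\le\vartheta+C\rho\eps_\ell .
\end{equation}
By Lemma \ref{noise} b) and (\ref{tal}), the vector $w$ is short but is correlated with $g$:
\begin{equation}\label{wprop}
(E\|w\|_2^4)^{1/4}\le Cd,\qquad Eg'w=Eg'V=\bar\eps\,EU'V\ge\bar\eps/2 .
\end{equation}

For $\|\delta\|_2\le\rho$ we have $\|tw+\delta\|_2\le\kappa$. Hence
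\[
\Psi\le\Lambda(tw)+\sup_{\|\delta\|_2\le\rho}\{N(\delta+tw)-N(\delta)\}.
\]
Take expectations. Use Lemma \ref{noise} a), (\ref{avg}), (\ref{wprop}), the bound $ES^2\le C$ and the identity $(\rho+d)/\tau=\sqrt\tau$. The result is
\[
E\Psi\le\vartheta+C\rho\eps_\ell-t\bar\eps/2+Ctd\sqrt\tau\le\vartheta-c\kappa\eps_\ell ,
\]
where the last inequality follows from (\ref{cond}) when $c_0$ is small.

\textbf{Step 3.} We pass to a statement of high probability. By (\ref{conc}), (\ref{quant}) and Step 2, with probability at least $1-Cn^{-D-2}$,
\[
\Psi\le\Lambda(tu)-c\kappa\eps_\ell+C\kappa\iota\qquad\text{and}\qquad S\le C .
\]
Let $\tilde x$ be the minimizer of least norm in the definition of $\Psi$. It is independent of $u$. Given $W$, the variable $Z=\sqrt k\,u'\tilde x/\kappa$ is a sum of $k$ independent symmetric terms, each bounded by one, with total variance at most $1/q$. Hence $Ee^{\lambda Z}\le\exp(e^{|\lambda|}/q)$.

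Taking $|\lambda|=\log q$ gives $P(|Z|>a)\le6q^{-a}$. As $q\ge n^{1/A}/2$, we have $|Z|\le C$ with probability at least $1-n^{-D-2}$. In that case $|N(\Pi\tilde x)-N(\tilde x)|\le S|u'\tilde x|\le C\kappa k^{-1/2}$. By (\ref{cond}), with probability at least $1-Cn^{-D-2}$,
\begin{equation}\label{gain}
J_0(\tilde x)+N(\Pi\tilde x)\le\Lambda(tu)-c\kappa\eps_\ell .
\end{equation}

\textbf{Step 4.} Take a union bound over the penalties and over the at most $n$ multiples $t$ of $\kappa/n$ in $[\kappa/8,\kappa/2]$. With probability at least $1-C/n$ we have $S\le C$, and for each pair $(J,t)$ either $\Lambda(tu)=\infty$ or (\ref{gain}) holds.

Let $\beta=(x,z)\in\mathcal R$ with $J(\beta)<\infty$. Since $u'x\in[\kappa/8,3\kappa/8]$, one of these values of $t$ satisfies $|t-u'x|\le\kappa/n$. Then $\delta=x-tu$ satisfies $\|\delta\|_2\le\rho$ and $\|\delta-\Pi x\|_2\le\kappa/n$. Consequently
\[
\Lambda(tu)\le J_0(x)+N(\Pi x)+C\kappa/n<\infty ,
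\]
so (\ref{gain}) holds. Let $\tilde z\in\mathcal B$ attain the minimum in $J_0(\tilde x)$, and put $\tilde\beta=(\tilde x,\tilde z)$. Then $\|\tilde\beta-\beta^0\|_2\le2\kappa$. By (\ref{omit}) and (\ref{gain}), the criterion at $\tilde\beta$ is smaller than at $\beta$ by at least $(c-Cc_0)\kappa\eps_\ell$. This is at least $c_0\kappa\eps_\ell$ when $c_0$ is small.
\end{proof}

\subsection*{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{main}]
We first extend Lemma \ref{exchange} to all elastic net penalties. Suppose that an elastic net solution $\hat\beta$ lies in $\mathcal R$, so that $\|\hat\beta\|_2\ge1/8$. Comparison with $\beta=0$ gives
\[
\lambda_1\|\hat\beta\|_1+\lambda_2\|\hat\beta\|_2^2\le8\|\hat\beta\|_1 ,
\]
and hence $\lambda_1\le8$ and $\lambda_2\le64\sqrt p$. Cover this rectangle by a grid of mesh $1/(np)$. The grid and the further penalties in $\mathcal J$ together have at most $n^D$ members. Rounding $(\lambda_1,\lambda_2)$ to the grid changes $J(\hat\beta)-J(\tilde\beta)$ by at most $C\kappa/n=o(\kappa\eps_\ell)$. Thus, under (\ref{cond}), there is a model in which, with probability at least $1-C/n$, no minimizer for any $J\in\mathcal J$ lies in $\mathcal R$.

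a) For a small constant $b>0$ put
\[
\ell=\lceil q^{19/20}\rceil,\qquad\kappa=\max\{\omega,(b\eps)^{1/3}\},\qquad\eta^2=b\eps/\kappa,\qquad\rho=\eta\kappa .
\]
Let $\nu=0$ if $\kappa=\omega$, and $\nu=\kappa$ otherwise. In both cases the model is in $\mathcal M(s,\omega)$.

We check (\ref{cond}). We have $\eps_\ell\asymp\eps\asymp\sqrt{\log(n)/q}$, and $\rho/\kappa=\eta$ lies between $(b\eps)^{1/2}$ and $(b\eps)^{1/3}$. Next, $\eta^2\kappa+\nu^3\le2b\eps$, and $k^{-1/2}\le b\eps$ if the constant in (\ref{range}) is large. Finally $d\le Cq^{-19/40}$ and $\rho\le\sqrt\eps$. Hence $d\sqrt\tau\le Cq^{-19/40}\eps^{1/6}=o(\eps)$, because $19/40+1/12>1/2$. So (\ref{cond}) holds for small $b$.

Suppose that $R(f_\beta)\le c\rho^2$ with $c$ small. By (\ref{ident}), $\|\Delta\|_2\le\kappa/50$, $\|\Pi x\|_2\le\rho/2$ and $|v_1'\Delta|\le\rho/2$. If $\nu=\kappa$, then $\rho=\kappa^2$, and
\[
|e'\Delta|\le\sqrt{1+\kappa^2}\,|v_1'\Delta|+\kappa\|\Delta\|_2\le\kappa^2 .
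\]
In both cases $\beta\in\mathcal R$. Every minimizer therefore satisfies $R(\hat f)>c\rho^2=cb\eps\kappa$, which proves a).

b) Assume $\omega>0$, and take $\kappa=\omega$, $\nu=\eta=0$, $\ell=\lfloor q/4\rfloor$ and $\rho=b\kappa$. Now $\eps_\ell\asymp\sqrt{s/n}$. Since $s\ge C\sqrt{n\log p}$, we have $d\le C\eps_\ell$ and $k^{-1/2}=o(\eps_\ell)$. Also $\sqrt\tau\le b^{1/3}+o(1)$. So (\ref{cond}) holds for small $b$. The set $\mathcal R$ contains the ball of radius $b\omega/2$ around $\beta^0$, which proves b).

c) Take any $u\in\mathcal U$ and $\kappa=\nu=1/2$, so that $\Sigma=I$ and $\beta^0=e/4+u/8$. For the bound on $R$, take $\ell$ as in a), $\eta^2=2b\eps$ and $\rho=\eta/2$. For the bound on the coefficients, take $\ell$ as in b), $\eta=0$ and $\rho=b/2$. As above, in either case
\begin{equation}\label{small}
(d\sqrt\tau+k^{-1/2}+\eta^2+\iota)/\eps_\ell
\end{equation}
is smaller than any prescribed constant when $b$ is small and the constant in (\ref{range}) is large. In view of (\ref{ident}), it suffices to show that no $\beta$ with $\|\Delta\|_2\le1/100$ and $\|\Pi x\|_2\le\rho$ is a Lasso solution.

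Given such a $\beta$, put $w=E[U\mid W]$ and
\[
\tilde\beta=\beta-\tfrac18(u-e/2)+\tfrac1{64}\Pi w .
\]
At $\beta^0$ the first move would lower the $\ell_1$-norm by $\sqrt k/16$. It involves $2k$ coordinates, so at $\beta$ it lowers the norm by at least $\sqrt k/16-2\sqrt{2k}\,\|\Delta\|_2\ge\sqrt k/32$. Since $\|\Pi w\|_1\le2\sqrt k$, we get $\|\tilde\beta\|_1\le\|\beta\|_1$.

The first move is parallel to $v_2$ and affects only $L_4$ and $L_5$. The second affects only $L_1$. The variable $g'w$ has mean $\bar\eps$, and it is a maximum of linear functions of $g$ whose coefficient vectors have norm at most one. By (\ref{conc}), with probability at least $1-C/n$ we have $S\le C$ and
\[
g'\Pi w\ge g'w-|g'u|\ge\bar\eps-C\iota .
\]
Lemma \ref{noise} and (\ref{E2}) now give
\[
P_n\gamma_{f_{\tilde\beta}}-P_n\gamma_{f_\beta}\le-c\,\eps_\ell+C(d\sqrt\tau+k^{-1/2}+\eta^2+\iota).
\]
This is negative when (\ref{small}) is small. So $\beta$ is not a minimizer for any $\lambda_1\ge0$.
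\end{proof}

For the upper bounds we use two standard tools; see Chapters 6 and 14 of \citet{bvdg11}. Write $\delta=\beta-\beta^*$ and $\Xi^*=\Xi(f^*)$, and fix $M>0$.

First, symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-1/p$,
\begin{equation}\label{ZM}
\sup_{\|\delta\|_1\le M}|(P_n-P)(\gamma_{f_\beta}-\gamma_{f^*})|\le\lambda_0M .
\end{equation}
Second, call $\beta$ \emph{admissible} if $\|\delta\|_1\le M$ and its penalized criterion is at most that of $\beta^*$. If every admissible point has $\|\delta\|_1\le M/2$, then $\hat\beta$ is admissible. Otherwise, by convexity, the point at $\ell_1$-distance $M$ from $\beta^*$ on the segment towards $\hat\beta$ would be admissible.

\begin{proof}[Proof of Theorem \ref{enet}]
a) Let $\Delta^*$ denote the right hand side of the claimed bound, and put $M=2\Delta^*/\lambda_1$. Then $\lambda_0M\le\Delta^*/4$. On the event (\ref{ZM}), an admissible $\beta$ satisfies
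\begin{equation}\label{basic}
\Xi(f_\beta)+\lambda_1\|\delta\|_1+\lambda_2\|\delta\|_2^2\le\Xi^*+2\lambda_1\sqrt s\,\|\delta\|_2+2\lambda_2|\delta'\beta^*|+\lambda_0M .
\end{equation}
We have $\delta'\beta^*=P(f^*f_\delta)-\delta'(\Sigma-I)\beta^*$ and $\|\beta^*\|_2\le\sqrt2B$. Hence
\[
|\delta'\beta^*|\le B\,P|f_\delta|+\sqrt2B\omega\|\delta\|_2 .
\]
For $0\le a\le1$ one has $a|t|\le h(t)+a^2/4$. Apply this with $a=4B\lambda_2/c_1$ to $t=f_\beta-f^0$ and to $t=f^*-f^0$. By Assumption 2,
\[
2\lambda_2B\,P|f_\delta|\le\tfrac12\Xi(f_\beta)+\tfrac12\Xi^*+4B^2\lambda_2^2/c_1 .
\]
Furthermore,
\[
(2\lambda_1\sqrt s+2\sqrt2B\omega\lambda_2)\|\delta\|_2\le\tfrac12\lambda_2\|\delta\|_2^2+4\lambda_1^2s/\lambda_2+8B^2\omega^2\lambda_2 .
\]
Inserting these bounds in (\ref{basic}) yields
\[
\tfrac12\Xi(f_\beta)+\lambda_1\|\delta\|_1+\tfrac12\lambda_2\|\delta\|_2^2\le\Delta^*/2 .
\]
In particular $\|\delta\|_1\le M/2$. So $\hat\beta$ is admissible and satisfies the same bound.

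b) Define $\Delta^*$ and $M$ in the same way. Since $\|\beta^*\|_1\le B\sqrt{2s}$, an admissible $\beta$ satisfies
\[
\Xi(f_\beta)+\lambda_1\|\delta\|_1\le\Xi^*+2\lambda_1\|\beta^*\|_1+\lambda_0M\le\Delta^* .
\]
We conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
We use the following consequence of Theorem 1 in \citet{sst10}. Let $\phi$ be a non-negative loss whose derivative in the prediction is $H$-Lipschitz. Suppose that $\phi\le\bar b$ on a class of predictors with worst-case Rademacher complexity $\mathfrak R_n$. Then, with probability at least $1-1/p$, every predictor in the class satisfies
\[
P\phi\le2P_n\phi+C\big(H\,\mathfrak R_n^2\log^3n+\bar b\log(p)/n\big),
\]
where $C$ is absolute.

Put $M=2\Delta^*/\lambda_1$, so that $\lambda_0M\le\Delta^*/16$. Apply the cited result to the class $\{f_\delta:\|\delta\|_1\le M\}$ and the loss $a\mapsto\gamma^+(y,f^*(x)+a)$. This loss is at most $a^2$. So we may take $H=2$, $\bar b=K^2M^2$ and $\mathfrak R_n\le\lambda_0M$. If $\Delta^*\log^3n$ is small, we obtain
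\[
P_n\gamma^+_{f_\beta}\ge\tfrac12P\gamma^+_{f_\beta}-C(\lambda_0M)^2\log^3n\ge\tfrac12P\gamma^+_{f_\beta}-\lambda_0M\qquad\text{for }\|\delta\|_1\le M .
\]
Since $\gamma^+_{f^*}=0$, the argument for (\ref{basic}) shows that, with probability at least $1-2/p$, every admissible $\beta$ satisfies
\begin{equation}\label{basic2}
\tfrac12\Xi^+(f_\beta)+\lambda_1\|\delta\|_1\le\Xi^*+4\lambda_1\sqrt s\,\|\delta\|_2+\Delta^*/8 .
\end{equation}

Let $t=f_\beta(x)-f^0(x)$. If $|t|\le4B$, then $h(t)\ge t^2/(4B)$. If $|t|>4B$, then $|f_\beta(x)|-B\ge|t|/2$. Therefore
\begin{equation}\label{global}
\Xi^+(f_\beta)\ge c_1\|f_\beta-f^0\|^2/(4B)\qquad\text{for all }\beta .
\end{equation}
It follows that $\|\delta\|_2\le\sqrt{8B/c_1}\,\big(\Xi^+(f_\beta)^{1/2}+(\Xi^*)^{1/2}\big)$, and so
\[
4\lambda_1\sqrt s\,\|\delta\|_2\le\tfrac14\Xi^+(f_\beta)+\tfrac14\Xi^*+256B\lambda_1^2s/c_1 .
\]
Now (\ref{basic2}) gives $\frac14\Xi^+(f_\beta)+\lambda_1\|\delta\|_1\le\Delta^*/4$. Hence $\hat\beta$ is admissible, which proves the first bound. The second follows from (\ref{global}).
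\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
The lower bounds are parts a) and c) of Theorem \ref{main}. For the upper bounds, apply Theorems \ref{enet} and \ref{tails} with $\beta^*=\beta^0$, $B=1$, $\lambda_1=32\lambda_0$ and the stated $\lambda_2$. Their side conditions hold for large $n$, because $\eps$ tends to zero polynomially.
\end{proof}

\begin{proof}[Proof of Corollary \ref{binary}]
Part a) follows from Theorem \ref{main} a), since $|\pi(a)-\pi(\theta)|\ge c\min(|a-\theta|,1)$ for $|\theta|\le1$.

For b), code the response as $y=\pm1$, so that the loss is $-\log\Phi(ya)$. Its second derivative lies in $(0,1)$ and is bounded away from zero for $ya\le2$. Let $\gamma$ agree with this loss on $[-2,2]$ and follow its tangent lines outside, and let $\gamma^+$ be the difference. Divide both by a constant so that $\gamma$ is $1$-Lipschitz.

The conditional risk of $\gamma$ is minimized at $f^0(X)$ and is strongly convex within distance one of it. So Assumption 2 holds with $B=2$. Moreover $\gamma^+(y,a)\ge c(-ya-2)_+^2$, and each value of $Y$ has conditional probability at least $\Phi(-1)$. Thus $\gamma^+$ is a quadratic tail, after decreasing $c_1$ if necessary. The claim follows from Theorem \ref{tails}.
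\end{proof}

\begin{proof}[Proof of Theorem \ref{series}]
a) Let $s$ be the power of three in $[60\sqrt n,180\sqrt n)$. We use a ternary version of the Rudin--Shapiro polynomials \citep{rudin59}. With $\chi=e^{2\pi i/3}$ and $a\in\{0,1,2\}$, put
\[
T_{0,a}=1,\qquad T_{l+1,a}(z)=\sum_{b=0}^2\chi^{ab}z^{b3^l}T_{l,b}(z).
\]
The $3^l$ coefficients of $T_{l,a}$ are cube roots of unity. By induction, $\sum_a|T_{l,a}(z)|^2=3^{l+1}$ for $|z|=1$.

For $3^l=s$, let $\xi_j\in\{2,-1\}$ be twice the real part of the $j$th coefficient of $T_{l,0}$. Then $|\sum_j\xi_jz^j|\le2\sqrt{3s}$ on the unit circle. Define
\[
f^0=\alpha\sum_{j=1}^{s-1}\xi_j\psi_j,\qquad\alpha=cs^{-r-1/2}.
\]
Then $\|f^0\|_\infty\le C\alpha\sqrt s$. By Bernstein's inequality the derivative of $f^0$ is bounded by $\pi s\|f^0\|_\infty$. So $f^0\in\mathcal H^r$ for small $c$.

Suppose that some Lasso solution has $\|\delta\|_2^2\le\alpha^2s/100$, where $\delta=\hat\beta-\beta^0$. We derive a contradiction on an event that does not depend on $\lambda_1$ and has probability tending to one. This suffices, since $\alpha^2s\asymp n^{-r}$.

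Let $\hat e_i$ be $Y_i$ minus its fitted probability, so that $0<|\hat e_i|<1$. The first order conditions are $P_n(\hat e\psi_j)=\lambda_1z_j$, where $|z_j|\le1$, and $z_j=\sign\hat\beta_j$ if $\hat\beta_j\ne0$.

\textbf{Step 1.} The penalty must be small. The Fej\'er kernel
\[
F=1+\sqrt2\sum_{j=1}^{s-1}(1-j/s)\psi_j
\]
satisfies $0\le F\le s$ and $PF=1$. So $P_nF\le2$ with probability tending to one.

From $|P(Ff^0)|\le\|f^0\|_\infty$ we get $\sum_j(1-j/s)\xi_j=O(\sqrt s)$. Since $\sign\xi_j=(2\xi_j-1)/3$, it follows that
\[
\sum_{j=1}^{s-1}(1-j/s)\sign\xi_j=-s/6+O(\sqrt s).
\]
If $z_j\ne\sign\xi_j$ then $|\delta_j|\ge\alpha$, so this happens for at most $s/100$ of these indices. Therefore, for large $n$,
\[
2\ge|P_n(\hat eF)|\ge\lambda_1\big\{\sqrt2\,(s/6-s/50)-O(\sqrt s)\big\}\ge\lambda_1s/6 .
\]
Hence $n\lambda_1^2\le1/25$.

\textbf{Step 2.} The residuals must then be small. Put $G_{il}=p^{-1}\sum_{j<p}\psi_j(X_i)\psi_j(X_l)$. In terms of the Dirichlet kernel $\mathcal D(t)=1+2\sum_{j=1}^{p-1}\cos(\pi jt)$,
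\[
G_{il}=\{\mathcal D(X_i-X_l)+\mathcal D(X_i+X_l)\}/(2p).
\]
The $L_1$-norm of $\mathcal D$ is $O(\log p)$. So $n^{-1}\sum_{i,l}|G_{il}-1_{\{i=l\}}|$ has mean $O(n\log(p)/p)=o(1)$. The first order conditions give $n^{-2}\hat e'G\hat e\le\lambda_1^2$. By Step 1,
\begin{equation}\label{interp}
P_n\hat e^2\le1/25+o_p(1).
\end{equation}

\textbf{Step 3.} The residuals cannot be small. Almost surely, every solution has at most $n$ non-zero coefficients. Indeed, if $j_0,\dots,j_n$ were all active, then $\hat e$ would be orthogonal to the sample values of the $n$ functions $z_{j_l}\psi_{j_l}-z_{j_0}\psi_{j_0}$. These functions are analytic and linearly independent. So their sample matrix is almost surely invertible, for each of the finitely many choices of indices and signs.

Thus $\|\delta\|_1\le\sqrt{2n}\,\|\delta\|_2\le\alpha\sqrt{2ns}$. Apply (\ref{ZM}) to the loss $|a|$ at the origin, with $M=\alpha\sqrt{2ns}$. This gives
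\[
P_n|f_\delta|\le\|\delta\|_2+C\alpha\sqrt{s\log p}=o(1).
\]
The true probabilities lie in $[1/4,3/4]$, so $P_n|\hat e|\ge1/4-o(1)$. This contradicts (\ref{interp}).

b) Let $f^*$ be the Fej\'er mean of order $s$ of the even periodic extension of $f^0$. Then $\|f^*\|_\infty\le1$ and $\|f^*-f^0\|_\infty\le Cs^{-r}$, so $\Xi(f^*)\le Cs^{-2r}$. Apply Theorem \ref{tails} with $B=1$ and $s\asymp(n/\log n)^{1/(2r+1)}$.
\end{proof}

\end{document}
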